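# On the Graphical Derivative of the Normal-Cone Mapping to Semi-Infinite Inequality Systems under Metric Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the formula of Gfrerer and Outrata for the graphical derivative of the normal-cone mapping from finitely many $C^2$ inequalities to continuous families of $C^2$ inequalities over a compact index set. Under metric subregularity alone, we describe the derivative exactly through the limits of rescaled copies of one convex set, which is built from the values, gradients and Hessians of the constraints at the reference point. The limit is unique, and yields a closed formula, if near the relevant active indices the index set is polyhedral, the data are smooth in the index, and the slack grows quadratically on every face. For a polytope of indices and a given $C^2$ slack function, this growth condition is necessary and sufficient for the closed formula to hold for all smooth, metrically subregular systems with that slack.

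**Keywords:** graphical derivative; normal-cone mapping; semi-infinite constraints; metric subregularity; isolated calmness.

## 1. Introduction

The stability of solutions to a generalized equation
$$0\in F(x,y)+\hat N_\Gamma(y)\tag{1}$$
can be tested with the graphical derivative of the normal-cone mapping $\hat N_\Gamma$, once this derivative is expressed through the functions that define $\Gamma$. For finitely many $C^2$ inequalities $q_i(y)\le0$, the expression is
$$D\hat N_\Gamma(\bar y,\bar y^*)(v)=\Big\{\sum_i\lambda_i\nabla^2q_i(\bar y)v\ \Big|\ \lambda\in\bar\Lambda(v)\Big\}+N_{\bar K}(v).\tag{2}$$
Here $\bar K$ is the critical cone, and $\bar\Lambda(v)$ consists of the Lagrange multipliers that maximize $\sum_i\lambda_iv^T\nabla^2q_i(\bar y)v$. Under the Mangasarian–Fromovitz constraint qualification (MFCQ), formula (2) is contained in Rockafellar and Wets [17, Chapter 13]. Gfrerer and Outrata [6, Theorem 1] proved it under the metric subregularity constraint qualification (MSCQ) combined with metric regularity in the vicinity of $\bar y$.

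Gfrerer and Ye [7] and Chieu and Hien [3] then showed that MSCQ suffices. Later work kept MSCQ and enlarged the class of sets $\Gamma=\Phi^{-1}(D)$. Hang et al. [8] treated the Lorentz cone, and Gfrerer and Mordukhovich [5] treated $C^2$-cone reducible sets. The most general result known to us is that of Mohammadi et al. [13, Section 9], where $D$ is a finite-dimensional convex set that is parabolically derivable and parabolically regular. All of these results thus require some second-order structure besides MSCQ.

In the first part of this paper we remove that requirement. We consider
$$\Gamma=\{y\in\mathbb R^m\mid q(y,s)\le0\ \text{ for all }s\in S\},\tag{3}$$
where $S$ is a compact metric space and $q$, $\nabla_yq$, $\nabla_{yy}^2q$ exist and are continuous on $\mathbb R^m\times S$. Theorem 1 describes $D\hat N_\Gamma$ exactly under MSCQ alone. In particular, it applies to $\Phi^{-1}(D)$ for every closed convex $D\subset\mathbb R^n$. The description uses only values and derivatives at $\bar y$, but it involves a set limit.

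In the second part we evaluate this limit. Under smoothness in $s$ and a *facewise quadratic growth* condition, imposed only at certain active indices, Theorem 2 gives
$$D\hat N_\Gamma(\bar y,\bar y^*)(v)=\Big\{\sum_j\lambda_j\big(A(s_j)v+B(s_j)\xi_j\big)\ \Big|\ (\lambda_j,s_j)_j\in\bar\Lambda(v),\ \xi_j\in\Xi(s_j,v)\Big\}+N_{\bar K}(v)\tag{4}$$
for $v\in\bar K$. Here $A(s)=\nabla^2_{yy}q(\bar y,s)$, $B(s)=\nabla^2_{ys}q(\bar y,s)$, and $\Xi(s,v)$ is the solution set of a quadratic program. The active indices need not be isolated or form a manifold, the multipliers need not be unique or bounded, and no strict complementarity is assumed. For finite $S$ the additional hypothesis holds automatically and (4) becomes (2). Theorem 3 shows that, when $S$ is a polytope, no weaker condition on a $C^2$ function $q(\bar y,\cdot)$ guarantees (4).

Several ideas come from earlier work. The additional curvature produced by infinitely many constraints is the envelope-like effect of Kawasaki [10]. Its description by a lower-level quadratic program goes back to work on optimality conditions and sensitivity; see Shapiro [18] and Bonnans and Shapiro [2]. The closest semi-infinite results are those of Bonnans et al. [1]. They assume a directional Robinson-type qualification, quadratic growth, and that the active indices form a smooth manifold. Formulas for lower second-order epi-derivatives of general convex composite functions were studied by Ioffe [9]. The passage from epi-convergence to graphical derivatives through Attouch's theorem is due to Rockafellar [16] and Poliquin and Rockafellar [14].

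Section 2 recalls the tools we need, and Section 3 contains the notation and the lemmas. The two formulas are proved in Section 4, and the necessity of the growth condition in Section 5. Applications and final comments follow in Sections 6 and 7.

We write $K^\circ$ for the polar of a cone $K$, and $\operatorname{ri}\Omega$ and $\sigma_\Omega$ for the relative interior and the support function of a set $\Omega$. Vectors carry the Euclidean norm and matrices the Frobenius norm. Sets converge in the sense of Painlevé–Kuratowski.

## 2. Background from variational analysis

For $z\in\Omega$, the tangent cone is $T_\Omega(z)=\operatorname{Limsup}_{t\downarrow0}(\Omega-z)/t$ and the regular normal cone is $\hat N_\Omega(z)=T_\Omega(z)^\circ$. We put $\hat N_\Omega(z)=\emptyset$ for $z\notin\Omega$ and omit the hat when $\Omega$ is convex. The regular subdifferential is denoted by $\hat\partial$.

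Let $\Psi$ be a multifunction and $z\in\operatorname{gph}\Psi$. The graphical derivative $D\Psi(z)$ is the mapping with graph $T_{\operatorname{gph}\Psi}(z)$. The regular coderivative is $\hat D^*\Psi(z)(w)=\{w^*\mid(w^*,-w)\in\hat N_{\operatorname{gph}\Psi}(z)\}$. We call $\Psi$ *proto-differentiable* at $z$ if $(\operatorname{gph}\Psi-z)/t$ converges as $t\downarrow0$.

Functions $\varphi_k$ *epi-converge* to $\varphi$ if, for every $v$, all sequences $v_k\to v$ satisfy $\liminf\varphi_k(v_k)\ge\varphi(v)$ and some sequence $v_k\to v$ satisfies $\limsup\varphi_k(v_k)\le\varphi(v)$.

**Proposition 1** (Rockafellar and Wets [17, Theorem 4.18, Corollary 11.35, Theorem 12.35]). *In finite dimensions the following hold.*

1. *A sequence of sets that all meet a fixed bounded set has a subsequence converging to a nonempty closed set.*
2. *If nonempty closed convex sets $\Omega_k$ converge to $\Omega\neq\emptyset$, then $\sigma_{\Omega_k}$ epi-converges to $\sigma_\Omega$.*
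3. *(Attouch) If proper lower semicontinuous convex functions $\varphi_k$ epi-converge to a proper function $\varphi$, then $\operatorname{gph}\partial\varphi_k\to\operatorname{gph}\partial\varphi$.*

We measure the violation of the constraints in (3) by $\psi(y):=\max\{0,\max_{s\in S}q(y,s)\}$.

**Definition 1.** *MSCQ* holds at $\bar y\in\Gamma$ with modulus $\kappa>0$ if $\operatorname{dist}(y,\Gamma)\le\kappa\psi(y)$ for all $y$ near $\bar y$.

MSCQ follows from MFCQ, which here asks for a vector $u$ with $\langle\nabla_yq(\bar y,s),u\rangle<0$ at all active indices $s$; see Bonnans and Shapiro [2].

## 3. Notation and auxiliary results

Fix $\bar y\in\Gamma$ and $\bar y^*\in\hat N_\Gamma(\bar y)$. Throughout this section MSCQ holds at $\bar y$ with modulus $\kappa$. Put
$$\alpha(s):=q(\bar y,s),\qquad a(s):=\nabla_yq(\bar y,s),\qquad A(s):=\nabla^2_{yy}q(\bar y,s),$$
$$\bar S:=\{s\in S\mid\alpha(s)=0\},\qquad\bar K:=T_\Gamma(\bar y)\cap\{\bar y^*\}^\perp,\qquad S^0:=\{s\in\bar S\mid a(s)\in\bar K^\perp\}.$$
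We call $-\alpha$ the *slack*. We have $\psi(\bar y+tv)=o(t)$ exactly when $\langle a(s),v\rangle\le0$ on $\bar S$. Hence MSCQ gives
$$T_\Gamma(\bar y)=\{v\mid\langle a(s),v\rangle\le0,\ s\in\bar S\}.\tag{5}$$

A *weighted list* $\lambda=(\lambda_j,s_j)_j$ is a finite, possibly empty, family of weights $\lambda_j>0$ and nodes $s_j\in S$. Nodes may be repeated. We write $|\lambda|=\sum_j\lambda_j$ and $\alpha(\lambda)=\sum_j\lambda_j\alpha(s_j)$, and define $a(\lambda)$ and $A(\lambda)$ in the same way. The multiplier set is
$$\bar\Lambda:=\{\lambda\mid\alpha(\lambda)=0,\ a(\lambda)=\bar y^*\}.$$
All nodes of a multiplier lie in $S^0$, because for $v\in\bar K$ the nonpositive numbers $\lambda_j\langle a(s_j),v\rangle$ add up to zero.

Fix any $r>\kappa\|\bar y^*\|$. Let $U$ be a closed ball around $\bar y$ on which the MSCQ inequality holds, and let $\rho$ be an upper bound for $r\|\nabla^2_{yy}q\|$ on $U\times S$. Then $r\psi+\frac\rho2\|\cdot\|^2$ is convex on $U$. The first lemma is a form of the familiar exact penalty principle.

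**Lemma 1.** *The graphs of $\hat N_\Gamma$ and $\hat\partial(r\psi)$ coincide near $(\bar y,\bar y^*)$. Every $y^*\in\hat N_\Gamma(\bar y)$ close to $\bar y^*$ equals $a(\lambda)$ for some $\lambda$ with $\alpha(\lambda)=0$ and $|\lambda|\le r$.*

*Proof.* Choose $r'$ with $\kappa\|\bar y^*\|<r'<r$. Let $y$ be close to $\bar y$ and let $\kappa\|y^*\|\le r'$.

Suppose $y^*\in\hat N_\Gamma(y)$. A projection $z'$ of a point $z$ onto $\Gamma$ satisfies $\|z'-y\|\le2\|z-y\|$. Hence, as $z\to y$,
$$\langle y^*,z-y\rangle\le\|y^*\|\operatorname{dist}(z,\Gamma)+\langle y^*,z'-y\rangle\le r\psi(z)+o(\|z-y\|).$$
Thus $y^*\in\hat\partial(r\psi)(y)$.

Conversely, suppose $y^*\in\hat\partial(r\psi)(y)$. Let $y'$ be a projection of $y$ onto $\Gamma$ and put $\delta=\|y'-y\|$. The convexity noted above gives
$$0=r\psi(y')\ge r\psi(y)-\|y^*\|\delta-\tfrac\rho2\delta^2\ge\delta\Big(\frac{r-r'}\kappa-\frac\rho2\delta\Big).$$
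Since $\delta$ is small, $\delta=0$. So $y\in\Gamma$, and $y^*\in\hat N_\Gamma(y)$ because $\psi$ vanishes on $\Gamma$.

The last assertion follows from $\hat\partial\psi(\bar y)=\operatorname{conv}(\{0\}\cup a(\bar S))$; see [17, Theorem 10.31]. ∎

For $t>0$ define
$$\mathcal J_t:=\Big\{\Big(\beta,\ \frac{a(\lambda)-\bar y^*}{t},\ A(\lambda)\Big)\ \Big|\ |\lambda|\le r,\ \beta\le\frac{\alpha(\lambda)}{t^2}\Big\}.\tag{6}$$
The triples $(\alpha(\lambda),a(\lambda),A(\lambda))$ with $|\lambda|\le r$ form the convex hull of a compact set. Hence $\mathcal J_t$ is closed and convex. It arises from $\mathcal J_1$ by dividing the first component by $t^2$ and the second by $t$. Let $\mathfrak L$ be the collection of all limits $\lim_k\mathcal J_{t_k}$ with $t_k\downarrow0$.

**Lemma 2.** *Every sequence $t_k\downarrow0$ has a subsequence along which $\mathcal J_{t_k}$ converges. Each $\mathcal L\in\mathfrak L$ is nonempty, closed and convex, its elements $(\beta,b,Q)$ satisfy $\beta\le0$ and $\|Q\|\le\rho$, and*
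$$\mathcal L+(\mathbb R_-\times\bar K^\circ\times\{0\})\subset\mathcal L.\tag{7}$$

*Proof.* Let $n\in\hat N_\Gamma(\bar y)+\mathbb R\bar y^*$. For small $t$ we have $\bar y^*+tn\in\hat N_\Gamma(\bar y)$. By Lemma 1, $\mathcal J_t$ then contains a point $(0,n,Q_t)$ with $\|Q_t\|\le\rho$. Taking $n=0$ and using Proposition 1 gives the existence and nonemptiness of the limits. Convexity, the two bounds, and invariance under decreasing $\beta$ are inherited from $\mathcal J_t$.

Applying the same observation to the vectors $in$, $i\in\mathbb N$, we find points $(0,in,Q_i)\in\mathcal L$. For $z\in\mathcal L$, the convex combinations $(1-\frac1i)z+\frac1i(0,in,Q_i)$ tend to $z+(0,n,0)$. Since $\bar K^\circ=\operatorname{cl}(\hat N_\Gamma(\bar y)+\mathbb R\bar y^*)$, this proves (7). ∎

These two lemmas suffice for Theorem 1. The rest of the section prepares the closed formula.

A *chart* at $\bar s\in\bar S$ consists of a polyhedral cone $P=\{x\in\mathbb R^d\mid\ell_i(x)\ge0,\ i=1,\dots,N\}$ with linear $\ell_i$, a closed ball $V$ around $0$, and a homeomorphism $\phi$ of $P\cap V$ onto a neighborhood of $\bar s$ in $S$ with $\phi(0)=\bar s$. We require that $f:=-\alpha\circ\phi$ have a $C^2$ extension and $g:=a\circ\phi$ a $C^1$ extension to a neighborhood of $V$. Put
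$$Z:=\{x\in P\cap V\mid f(x)=0\},\qquad\ell_J:=\sum_{i\in J}\ell_i,\qquad P_J:=\{x\in P\mid\ell_J(x)=0\}.$$
The sets $P_J$ with $J\subset\{1,\dots,N\}$ are the faces of $P$, including $P_\emptyset=P$. Every point of $Z$ minimizes $f$ on $P\cap V$. When $S$ is a polytope, we use the *translation chart* $P=T_S(\bar s)$, $\phi(x)=\bar s+x$.

**Definition 2.** A chart has *facewise quadratic growth* if there is $c>0$ such that, for every $J$,
$$\operatorname{dist}(x,Z\cap P_J)\le c\sqrt{f(x)}\quad\text{for all }x\in P_J\text{ near }0.\tag{8}$$
An index $\bar s\in\bar S$ is *regular* if it has such a chart, or if it is *flat*, meaning that $\alpha$ vanishes on a neighborhood of $\bar s$ in $S$.

With a chart at $\bar s$ we associate
$$C(\bar s):=P\cap\{\nabla f(0)\}^\perp,\qquad H(\bar s):=\nabla^2f(0),\qquad B(\bar s):=\nabla g(0)\in\mathbb R^{m\times d}.$$
For each regular index we fix either a chart satisfying (8) or, if the index is flat, the trivial choice $d=0$, $\phi(0)=\bar s$, $C(\bar s)=\{0\}$. In both cases, for $\xi\in C(\bar s)$ and $t\downarrow0$,
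$$\alpha(\phi(t\xi))=-\tfrac12t^2\,\xi^TH(\bar s)\xi+o(t^2),\qquad a(\phi(t\xi))=a(\bar s)+tB(\bar s)\xi+o(t).\tag{9}$$

**Proposition 2.** *A chart has facewise quadratic growth if* (a) *$\xi^TH(\bar s)\xi>0$ for all $0\ne\xi\in C(\bar s)$, or* (b) *$f$ is a polynomial of degree at most two.*

*Proof.* Condition (a) is the usual second-order sufficient condition. It gives $\|x\|\le c\sqrt{f(x)}$ for $x\in P$ near $0$, and $0\in Z\cap P_J$ for every $J$.

Case (b) is a known error bound (Luo and Sturm [12]), and we include a short argument. The multifunction $\Psi=\nabla f+N_{P_J}$ is polyhedral. By Robinson [15], $\operatorname{dist}(x,\Psi^{-1}(0))\le c\operatorname{dist}(0,\Psi(x))$ for $x$ near $0$.

Points of $\Psi^{-1}(0)$ near $0$ belong to $Z$. Indeed, let such points $z_k\to0$ lie in the relative interior of one face of $P_J$. Then $\nabla f(z_k)$, and hence $\nabla f(0)$, is orthogonal to that face. So $f(z_k)=\frac12\langle\nabla f(0)+\nabla f(z_k),z_k\rangle=0$.

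Given $x\in P_J$ near $0$, let $x'$ minimize $f+\|\cdot-x\|^2$ on $P_J\cap V$. Then $\|x'-x\|\le\sqrt{f(x)}$ and $2(x-x')\in\Psi(x')$. This gives (8) with constant $1+2c$. ∎

**Lemma 3.** *For every chart there is $R>0$ with the following property. For every $J$ and every $z\in Z$ near $0$, some $z'\in P_J\cap V$ satisfies*
$$\|z'-z\|+\sqrt{f(z')}\le R\,\ell_J(z).$$
*In particular, (8) implies $\operatorname{dist}(z,Z\cap P_J)=O(\ell_J(z))$ for $z\in Z$ near $0$.*

*Proof.* Let $J'=J\cup\{i\mid\ell_i(z)=0\}$. Hoffman's lemma gives $z'\in P_{J'}$ with $\|z'-z\|=O(\ell_J(z))$, uniformly over the finitely many sets $J'$. Every $\ell_i$ that vanishes at $z$ also vanishes at $z'$. Hence both directions $\pm(z'-z)$ are feasible at the minimizer $z$, and $\langle\nabla f(z),z'-z\rangle=0$. Taylor's formula gives $f(z')=O(\|z'-z\|^2)$. ∎

The next lemma is the main step. An index $s_k$ with slack of order $t_k^2$ may be much farther than $t_k$ from its limit $\bar s$, because it can drift along the active set. We show that its effect is nevertheless dominated by that of a single direction $\xi\in C(\bar s)$.

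**Lemma 4.** *Let $\bar s$ be regular, and write $H=H(\bar s)$, $B=B(\bar s)$.*

(i) *For every $v\in\bar K$ there is $c_v\ge0$ with $\langle a(s),v\rangle\le c_v\sqrt{|\alpha(s)|}$ for all $s$ near $\bar s$.*

(ii) *Let $s_k\to\bar s$, $t_k\downarrow0$ and $\alpha(s_k)/t_k^2\to\beta\in\mathbb R$. Then there are $\xi\in C(\bar s)$ and a subsequence along which*
$$\beta\le-\tfrac12\xi^TH\xi,\qquad\limsup_k\frac{\langle a(s_k),v\rangle}{t_k}\le\langle B\xi,v\rangle\quad\text{for all }v\in\bar K.\tag{10}$$

*Proof.* For a flat index both claims follow from (5), with $c_v=0$ and $\xi=0$. So consider a chart satisfying (8). By (5),
$$\langle g(z),v\rangle\le0\qquad(z\in Z,\ v\in\bar K).\tag{11}$$
Together with (8) for $J=\emptyset$ and the Lipschitz continuity of $g$, this proves (i). For (ii), put $x_k=\phi^{-1}(s_k)$. We pass to subsequences without relabeling.

*Step 1: a nearby zero of $f$.* We may assume that $\ell_i(x_k)/t_k$ is bounded for $i$ in some set $I$ and tends to $\infty$ for $i\notin I$. By (8) there are points of $Z$ within $O(t_k)$ of $x_k$. Lemma 3, applied to these points, gives $z_k\in Z\cap P_I$ with $\|x_k-z_k\|=O(t_k)$. We may assume that $\eta_k:=(x_k-z_k)/t_k\to\eta$. Note that $\ell_i(\eta_k)\ge0$ for $i\in I$, and that $0<\ell_i(z_k)/t_k\to\infty$ for $i\notin I$.

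Let $L=\{x\mid\ell_i(x)=0,\ i\in I\}$. Since $z_k$ minimizes $f$ on $P\cap V$, we have $\nabla f(z_k)\in L^\perp$ and $\langle\nabla f(z_k),\eta_k\rangle\ge0$, and $\nabla^2f(z_k)$ is positive semidefinite on $L$. The expansion
$$\frac{f(x_k)}{t_k^2}=\frac{\langle\nabla f(z_k),\eta_k\rangle}{t_k}+\tfrac12\eta^TH\eta+o(1)$$
now yields
$$\langle\nabla f(z_k),\eta_k\rangle=O(t_k),\qquad\beta\le-\tfrac12\eta^TH\eta.\tag{12}$$
In the limit, $\nabla f(0)$ is orthogonal to $L$ and to $\eta$, and $H$ is positive semidefinite on $L$. However, $\eta$ may violate the inequalities of $P$ with $i\notin I$.

*Step 2: correcting directions.* Number the indices outside $I$ as $1,\dots,n$, so that $\ell_1(z_k)\le\dots\le\ell_n(z_k)$ for all $k$. Fix $i\le n$ and put $\delta_k=\ell_i(z_k)$. Then $\delta_k\to0$ and $t_k=o(\delta_k)$. Lemma 3 gives $z_k^i\in Z\cap P_{I\cup\{1,\dots,i\}}$ within $O(\delta_k)$ of $z_k$. We may assume that $(z_k-z_k^i)/\delta_k\to\zeta^i$. Then
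$$\zeta^i\in L,\qquad\ell_j(\zeta^i)\ge0\quad(1\le j<i),\qquad\ell_i(\zeta^i)=1.\tag{13}$$
Expand $f(z^i_k)=0$ around $z_k$. The linear term vanishes because $z_k^i-z_k\in L$, so $\langle H\zeta^i,\zeta^i\rangle=0$. Since $H$ is positive semidefinite on $L$, it follows that $H\zeta^i\in L^\perp$.

Choose $e\in L$ with $\eta_k+e\in P$ for all $k$; a large multiple of one fixed $z_k$ will do. The direction $\eta_k+e$ is feasible at the minimizer $z_k^i$. Therefore
$$0\le\langle\nabla f(z_k^i),\eta_k+e\rangle=\langle\nabla f(z_k),\eta_k\rangle-\delta_k\langle H\zeta^i,\eta\rangle+o(\delta_k).$$
Dividing by $\delta_k$ and using (12), we obtain $\langle H\zeta^i,\eta\rangle\le0$.

*Step 3: the direction $\xi$.* By (13), we can choose $c_1,\dots,c_n\ge0$ one after another so that
$$\xi:=\eta+\sum_{i=1}^nc_i\zeta^i\in P.$$
This vector is orthogonal to $\nabla f(0)$, so $\xi\in C(\bar s)$. Step 2 gives $\xi^TH\xi\le\eta^TH\eta$. With (12), this proves the first inequality in (10).

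Now let $v\in\bar K$. We have
$$\frac{\langle g(x_k),v\rangle}{t_k}=\frac{\langle g(z_k),v\rangle}{t_k}+\langle B\eta,v\rangle+o(1).$$
By (11), the upper limit in (10) is at most $\langle B\eta,v\rangle$. If it equals $-\infty$, we are done. Otherwise $\langle g(z_k),v\rangle=O(t_k)$ along a further subsequence. Along it, (11) gives
$$\langle B\zeta^i,v\rangle=\lim_k\frac{\langle g(z_k)-g(z_k^i),v\rangle}{\ell_i(z_k)}\ge0\qquad(i\le n).$$
Hence $\langle B\eta,v\rangle\le\langle B\xi,v\rangle$, which completes the proof. ∎

For $s\in S^0$ and $v\in\bar K$, consider the possibly nonconvex quadratic program
$$\theta(s,v):=\sup_{\xi\in C(s)}\big\{v^TA(s)v+2\langle B(s)\xi,v\rangle-\xi^TH(s)\xi\big\},\tag{14}$$
and denote its solution set by $\Xi(s,v)$. The directional multiplier set is
$$\bar\Lambda(v):=\operatorname*{argmax}_{\lambda\in\bar\Lambda}\theta(\lambda,v),\qquad\text{where }\ \theta(\lambda,v):=\sum_j\lambda_j\theta(s_j,v).$$

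**Lemma 5.** *Let every index in $S^0$ be regular and let $v\in\bar K$. Then $\Xi(s,v)\ne\emptyset$ for all $s\in S^0$, and $\theta(\cdot,v)$ attains its maximum on $\bar\Lambda_r:=\{\lambda\in\bar\Lambda\mid|\lambda|\le r\}$.*

*Proof.* Let $s\in S^0$ and $\xi\in C(s)$. Since $\langle a(s),v\rangle=0$, Lemma 4(i) and (9) give $\langle B(s)\xi,v\rangle\le c_v(\frac12\xi^TH(s)\xi)^{1/2}$. So the objective of (14) is bounded above on the polyhedron $C(s)$. It attains its supremum by the theorem of Frank and Wolfe [4].

Next we show that $\tau(s):=\theta(s,v)-v^TA(s)v\ge0$ is upper semicontinuous on $S^0$. Let $s_k\to\bar s$ in $S^0$ with $\tau(s_k)\to\bar\tau\in[0,\infty]$. Using (9) at $s_k$, choose $t_k\downarrow0$ and $\tilde s_k\to\bar s$ with
$$\frac{2\alpha(\tilde s_k)}{t_k^2}+\frac{2\langle a(\tilde s_k),v\rangle}{t_k}\ge\tau(s_k)-\frac1k.$$
By Lemma 4(i), the numbers $\gamma_k=\sqrt{|\alpha(\tilde s_k)|}/t_k$ satisfy $-2\gamma_k^2+2c_v\gamma_k\ge-1$ for large $k$, so they are bounded. Lemma 4(ii), applied to a subsequence, gives $\bar\tau\le\tau(\bar s)$.

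The set $\bar\Lambda_r$ is nonempty by Lemma 1. If $S^0=\emptyset$, it contains only the empty list. Otherwise, by Carathéodory's theorem, it suffices to maximize over lists with $m+2$ nodes in $S^0$, zero weights being allowed. These lists form a compact set on which the objective is upper semicontinuous. ∎

## 4. Graphical derivative of $\hat N_\Gamma$

For $\mathcal L\in\mathfrak L$ we define
$$\mathcal T(\mathcal L):=\Big\{(v,\,b+Qv)\ \Big|\ v\in\mathbb R^m,\ (\beta,b,Q)\text{ maximizes }\beta+\langle b,v\rangle+\tfrac12v^TQv\text{ over }\mathcal L\Big\}.$$

**Theorem 1.** *Let MSCQ hold for (3) at $\bar y$ with modulus $\kappa$, let $\bar y^*\in\hat N_\Gamma(\bar y)$, and let $r>\kappa\|\bar y^*\|$. If $t_k\downarrow0$ and $\mathcal J_{t_k}\to\mathcal L$, then*
$$\frac{\operatorname{gph}\hat N_\Gamma-(\bar y,\bar y^*)}{t_k}\ \longrightarrow\ \mathcal T(\mathcal L).\tag{15}$$
*Consequently,*
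$$T_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*)=\bigcup_{\mathcal L\in\mathfrak L}\mathcal T(\mathcal L),\tag{16}$$
*and $\hat N_\Gamma$ is proto-differentiable at $(\bar y,\bar y^*)$ if and only if all the sets $\mathcal T(\mathcal L)$ coincide.*

*Proof.* Put
$$\varphi_k(v):=\sigma_{\mathcal J_{t_k}}(1,v,\tfrac12vv^T),\qquad\varphi(v):=\sigma_{\mathcal L}(1,v,\tfrac12vv^T).$$
The function $\varphi$ is proper, because $\mathcal L\neq\emptyset$ and $\varphi(0)\le0$.

*Step 1: $\varphi_k$ epi-converges to $\varphi$.* By Proposition 1, the support functions epi-converge. This gives the lower inequality at once. It also gives, for each $v$, points $(\tau_k,u_k,W_k)\to(1,v,\frac12vv^T)$ with $\limsup\sigma_{\mathcal J_{t_k}}(\tau_k,u_k,W_k)\le\varphi(v)$. Put $v_k=u_k/\tau_k$. The matrix components of $\mathcal J_{t_k}$ are bounded by $\rho$, so
$$\varphi_k(v_k)\le\tau_k^{-1}\sigma_{\mathcal J_{t_k}}(\tau_k,u_k,W_k)+\rho\,\big\|\tfrac12v_kv_k^T-\tau_k^{-1}W_k\big\|.$$
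Hence $\limsup\varphi_k(v_k)\le\varphi(v)$.

*Step 2: the sets in (15) converge to $\operatorname{gph}\hat\partial\varphi$.* Define
$$h_k(v):=\frac{r\psi(\bar y+t_kv)-t_k\langle\bar y^*,v\rangle}{t_k^2}$$
if $\bar y+t_kv\in U$, and $h_k(v):=\infty$ otherwise. We have $r\psi(y)=\max_{|\lambda|\le r}\sum_j\lambda_jq(y,s_j)$, and the second-order Taylor expansion of $q(\cdot,s)$ at $\bar y$ is uniform in $s$. Therefore $h_k-\varphi_k\to0$ uniformly on bounded sets, and $h_k$ epi-converges to $\varphi$.

The functions $h_k+\frac\rho2\|\cdot\|^2$ are proper, lower semicontinuous and convex. Applying Attouch's theorem to them gives $\operatorname{gph}\hat\partial h_k\to\operatorname{gph}\hat\partial\varphi$. By Lemma 1, on any bounded set and for large $k$, the graph of $\hat\partial h_k$ coincides with the left-hand side of (15).

*Step 3: $\operatorname{gph}\hat\partial\varphi=\mathcal T(\mathcal L)$.* If $(\beta,b,Q)$ attains the supremum defining $\varphi(v)$, then the corresponding quadratic function touches $\varphi$ from below at $v$. Hence $b+Qv\in\hat\partial\varphi(v)$.

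Conversely, let $v^*\in\hat\partial\varphi(v)$ and consider the convex set
$$E:=\big\{\big(b+Qv,\ -\beta-\langle b,v\rangle-\tfrac12v^TQv\big)\ \big|\ (\beta,b,Q)\in\mathcal L\big\}.$$
It is closed, because $Q$ is bounded on $\mathcal L$ and so bounded sequences in $E$ come from bounded sequences in $\mathcal L$. Its last coordinate is at least $-\varphi(v)$ and can be increased freely. Thus $E$ is the epigraph of a proper lower semicontinuous convex function $\pi$. The conjugate of $\pi$ satisfies
$$\pi^*(0)=\varphi(v),\qquad\pi^*(u)\ge\varphi(v+u)-\tfrac\rho2\|u\|^2\quad\text{for all }u.$$
It follows that $v^*\in\partial\pi^*(0)$, that is, $\pi(v^*)=-\varphi(v)$. So $(v^*,-\varphi(v))\in E$, which means that $(v,v^*)\in\mathcal T(\mathcal L)$.

This proves (15). The remaining assertions follow because, by Lemma 2, every sequence $t_k\downarrow0$ has a subsequence to which (15) applies. ∎

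**Corollary 1.** *Let $\Gamma=\Phi^{-1}(D)$, where $\Phi$ is $C^2$ and $D\subset\mathbb R^n$ is closed and convex. Assume that $\operatorname{dist}(y,\Gamma)\le\kappa\operatorname{dist}(\Phi(y),D)$ near $\bar y$. Then (16) holds with $S$ the closed unit ball of $\mathbb R^n$ and*
$$q(y,s)=\langle s,\Phi(y)\rangle-\sigma_{D_1}(s),\qquad D_1:=D\cap(\Phi(\bar y)+S).$$
*If $D$ is semialgebraic, then $\hat N_\Gamma$ is proto-differentiable at $(\bar y,\bar y^*)$.*

*Proof.* Here $\psi(y)=\operatorname{dist}(\Phi(y),D_1)$, and replacing $D$ by $D_1$ changes nothing near $\bar y$. So Theorem 1 applies. If $D$ is semialgebraic, then so is $\{(t,z)\mid z\in\mathcal J_t\}$, by the theorems of Carathéodory and Tarski–Seidenberg. For each $z$, the bounded semialgebraic function $t\mapsto\operatorname{dist}(z,\mathcal J_t)$ has a limit as $t\downarrow0$. All members of $\mathfrak L$ therefore have the same distance function and coincide. ∎

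We now evaluate the limit at regular indices.

**Theorem 2.** *Let MSCQ hold for (3) at $\bar y$ with modulus $\kappa$, let $\bar y^*\in\hat N_\Gamma(\bar y)$, and let every index in $S^0$ be regular. Then $\hat N_\Gamma$ is proto-differentiable at $(\bar y,\bar y^*)$, the domain of $D\hat N_\Gamma(\bar y,\bar y^*)$ is $\bar K$, and formula (4) holds for all $v\in\bar K$. For any $r>\kappa\|\bar y^*\|$, it suffices to use multipliers with $|\lambda|\le r$ in (4).*

*Proof.* Let $\mathcal M$ be the set of all triples
$$\Big(-\varepsilon-\tfrac12\sum_j\lambda_j\xi_j^TH(s_j)\xi_j,\ \ n+\sum_j\lambda_jB(s_j)\xi_j,\ \ A(\lambda)\Big)\tag{17}$$
with $\lambda\in\bar\Lambda_r$, $\xi_j\in C(s_j)$, $n\in\bar K^\circ$ and $\varepsilon\ge0$. We show that every $\mathcal L=\lim\mathcal J_{t_k}$ equals $\mathcal M$.

*Step 1: $\mathcal M\subset\mathcal L$.* Given $\lambda$ and the $\xi_j$, replace each node $s_j$ by $\phi_j(t_k\xi_j)$, where $\phi_j$ is the map fixed at $s_j$. By (9), the resulting points of $\mathcal J_{t_k}$ converge to (17) with $\varepsilon=0$ and $n=0$. Now apply (7).

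*Step 2: $\mathcal L\subset\mathcal M$.* Let $(\beta,b,Q)$ be the limit of points of $\mathcal J_{t_k}$ generated by lists $(\lambda_j^k,s_j^k)_j$. By Carathéodory's theorem we may take these lists to have a fixed length, zero weights being allowed. The numbers $\lambda_j^k\alpha(s_j^k)/t_k^2$ are nonpositive and their sum is bounded below. Hence, along a subsequence,
$$\lambda_j^k\to\lambda_j,\qquad s_j^k\to s_j,\qquad\frac{\lambda_j^k\alpha(s_j^k)}{t_k^2}\to\beta_j\le0,\qquad\beta\le\sum_j\beta_j.$$
The entries with $\lambda_j>0$ form a list $\lambda\in\bar\Lambda_r$ with $A(\lambda)=Q$. Their nodes lie in $S^0$. Applying Lemma 4(ii) to these entries in turn, we obtain vectors $\xi_j\in C(s_j)$ that satisfy (10) along a common subsequence. In particular,
$$\beta\le-\tfrac12\sum_{\lambda_j>0}\lambda_j\xi_j^TH(s_j)\xi_j.$$

Fix $v\in\operatorname{ri}\bar K$. An estimate $\langle a(s),v\rangle\le c\sqrt{|\alpha(s)|}$ holds near every point $s'\in S$. For $s'\in S^0$ this is Lemma 4(i), and for $s'\notin\bar S$ it is trivial. For $s'\in\bar S\setminus S^0$ we have $a(s')\in\bar K^\circ\setminus\bar K^\perp$, so $\langle a(s'),v\rangle<0$ and the left-hand side is negative near $s'$. Consequently, if $\lambda_j=0$, then
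$$\frac{\lambda_j^k\langle a(s_j^k),v\rangle}{t_k}\le c\sqrt{\lambda_j^k}\,\Big(\frac{\lambda_j^k|\alpha(s_j^k)|}{t_k^2}\Big)^{1/2}\to0.$$
Using $\langle\bar y^*,v\rangle=0$, and (10) for the other entries, we get
$$\langle b,v\rangle=\lim_k\sum_j\frac{\lambda_j^k\langle a(s_j^k),v\rangle}{t_k}\le\sum_{\lambda_j>0}\lambda_j\langle B(s_j)\xi_j,v\rangle.$$
The $\xi_j$ do not depend on $v$, and $\operatorname{ri}\bar K$ is dense in $\bar K$. Hence $b-\sum_{\lambda_j>0}\lambda_jB(s_j)\xi_j\in\bar K^\circ$, and $(\beta,b,Q)\in\mathcal M$.

*Step 3: computation of $\mathcal T(\mathcal M)$.* By Theorem 1, $\hat N_\Gamma$ is proto-differentiable and its derivative has the graph $\mathcal T(\mathcal M)$. At the triple (17), the function to be maximized equals
$$-\varepsilon+\langle n,v\rangle+\tfrac12\sum_j\lambda_j\big(v^TA(s_j)v+2\langle B(s_j)\xi_j,v\rangle-\xi_j^TH(s_j)\xi_j\big).$$
If $v\notin\bar K$, this is unbounded above. If $v\in\bar K$, it is maximal exactly when $\varepsilon=0$, $n\in\bar K^\circ\cap\{v\}^\perp=N_{\bar K}(v)$, $\xi_j\in\Xi(s_j,v)$ for all $j$, and $\lambda$ maximizes $\theta(\cdot,v)$ on $\bar\Lambda_r$. Such choices exist by Lemma 5. So the domain is $\bar K$, and (4) holds with the maximizers on $\bar\Lambda_r$ in place of $\bar\Lambda(v)$.

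It remains to compare these two sets of multipliers. If $\xi\in\Xi(s,v)$, optimality along the ray through $\xi$ gives $\langle B(s)\xi,v\rangle=\xi^TH(s)\xi$. Hence $\theta(s,v)=\langle A(s)v+B(s)\xi,v\rangle$. It follows that every $v^*\in D\hat N_\Gamma(\bar y,\bar y^*)(v)$ satisfies
$$\langle v^*,v\rangle=\max_{\lambda\in\bar\Lambda_r}\theta(\lambda,v).$$
The left-hand side does not depend on $r$. So the maximum is the same for all $r>\kappa\|\bar y^*\|$ and equals the maximum on $\bar\Lambda$. The maximizers on $\bar\Lambda_r$ are therefore the elements of $\bar\Lambda(v)$ with $|\lambda|\le r$. Taking the union over $r$ yields (4). ∎

Let $\mathcal P(v)$ denote the set in braces in (4). Since $0\in\mathcal P(0)$ and $0\in N_{\bar K}(v)\subset\bar K^\circ=N_{\bar K}(0)$, taking polars gives, under the assumptions of Theorem 2,
$$\hat D^*\hat N_\Gamma(\bar y,\bar y^*)(w)=\{w^*\mid\langle w^*,v\rangle\le\langle w,p\rangle\ \text{ for all }v\in\bar K,\ p\in\mathcal P(v)\}$$
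for $-w\in\bar K$. For all other $w$ the regular coderivative is empty.

**Remark 1.** If $S$ is finite, every active index is flat and (4) is (2). Theorem 2 thus contains [6, Theorem 1] and its improvements in [3, 7]. All indices are also flat for a constraint $\Phi(y)\in D$ with a closed convex cone $D$ and $\Phi(\bar y)=0$, written as $\langle s,\Phi(y)\rangle\le0$ for $s\in D^\circ$, $\|s\|\le1$. After reduction, this covers the parameter-free systems of [5].

Proposition 2(b) provides a further class in which nothing but MSCQ has to be checked.

**Corollary 2.** *Let $S$ be a finite disjoint union of polytopes. Assume that on each of them $q(\bar y,\cdot)$ is a polynomial of degree at most two and $\nabla_yq(\bar y,\cdot)$ is $C^1$. If MSCQ holds at $\bar y$, then the conclusions of Theorem 2 hold for every $\bar y^*\in\hat N_\Gamma(\bar y)$.*

The following example explains why repeated nodes are allowed.

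**Example 1.** Let $S=[0,1]^2$, $\bar y=0$, $\bar y^*=(0,0,-1)$ and
$$q(y,s)=s_1y_1+s_2y_2-y_3-\tfrac12(s_1+s_2)^2-s_1s_2.$$
The only active index is $0$, and $\bar K=\mathbb R^2\times\{0\}$. For $v=(1,1,0)$, program (14) has exactly the two solutions $(1,0)$ and $(0,1)$. Splitting the unit weight at the node $0$ between them, we obtain from (4)
$$D\hat N_\Gamma(\bar y,\bar y^*)(v)=\{(\tau,1-\tau)\mid0\le\tau\le1\}\times\mathbb R.\qquad\triangle$$

## 5. Necessity of the growth condition

Quadratic growth on $S$ as a whole does not imply (8). For example, the slack $(s_2-s_1^2)^2$ on $[0,1]^2$ dominates the squared distance to its zero set, but (8) fails at the origin on the edge $s_2=0$. We now show that every face matters.

**Theorem 3.** *Let $S\subset\mathbb R^d$ be a polytope, equipped with translation charts, and let $\alpha\in C^2(\mathbb R^d)$ be nonpositive on $S$. The following are equivalent.*

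(i) *Facewise quadratic growth holds at every zero of $\alpha$ in $S$.*

(ii) *Formula (4) holds for all $\bar y^*\in\hat N_\Gamma(\bar y)$ and $v\in\bar K$, for every system (3) that satisfies MSCQ at $\bar y$ and has $q(\bar y,\cdot)=\alpha$ and $\nabla_yq(\bar y,\cdot)\in C^1$.*

*If* (i) *fails, then* (ii) *already fails for a system in $\mathbb R^2$ that is affine in $y$ and satisfies MFCQ.*

*Proof.* Theorem 2 shows that (i) implies (ii). Suppose that (8) fails on a face $P_J$ at some index, which we take to be $0$. Then $f=-\alpha$ and $S\subset P$.

*Step 1: points where growth fails.* There are $x_k\in P_J\cap V$ with $x_k\to0$ and $k\sqrt{f(x_k)}<\operatorname{dist}(x_k,Z\cap P_J)$. As in Ekeland's principle, let $u_k$ minimize $\sqrt f+\frac1k\|\cdot-x_k\|$ on $P_J\cap V$. Then
$$\|u_k-x_k\|\le k\sqrt{f(x_k)}<\operatorname{dist}(x_k,Z\cap P_J)\le\|x_k\|.$$
Hence $u_k\to0$ and $t_k:=\sqrt{f(u_k)}>0$. By the triangle inequality,
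$$\sqrt{f(x)}\ge t_k-\tfrac1k\|x-u_k\|\qquad(x\in P_J\cap V).$$
Taking $x=0$ gives $kt_k\le\|u_k\|$. Taking for $x$ the point $z'$ of Lemma 3 gives
$$t_k-\tfrac1k\|z-u_k\|\le R\,\ell_J(z)\quad\text{for all }k\text{ and all }z\in Z\text{ near }0.\tag{18}$$

*Step 2: the system.* Let $\Theta$ be a smooth function supported in the ball of radius $\frac12$ around $0$, with $0\le\Theta\le\Theta(0)=\frac12$. Keep only an infinite set of large values of $k$ for which the shells $\{\frac12\|u_k\|\le\|x\|\le\frac32\|u_k\|\}$ are disjoint, and put
$$\gamma(x):=\sum_kt_k\,\Theta\Big(\frac{x-u_k}{kt_k}\Big).$$
The $k$th term is supported in the $k$th shell. There $\gamma(x)\le\|x\|/k$ and $\|\nabla\gamma(x)\|=O(1/k)$. Hence $\gamma$ is $C^1$, with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. On the support of the $k$th term we have $\gamma(x)\le t_k/2\le t_k-\frac1k\|x-u_k\|$. Since $\ell_J\ge0$ on $S$, it follows from (18) that $\gamma\le R\ell_J$ on $\bar S$.

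Let $\chi\ge0$ be a smooth function whose zero set is the closed set $\{0\}\cup\{u_k\}_k$. The function $\omega:=\gamma-R\ell_J-\chi$ satisfies
$$\omega(0)=0,\qquad\omega<0\ \text{ on }\bar S\setminus\{0\},\qquad\omega(u_k)=\frac{t_k}2,\qquad\langle\nabla\omega(0),\xi\rangle\le0\quad(\xi\in P).$$
Consider
$$q(y,s):=\alpha(s)+\omega(s)y_1-y_2,\qquad\bar y=0,\qquad\bar y^*=(0,-1).$$
MFCQ holds, $(1,0)\in\bar K$, and all nodes of all multipliers equal $0$. Moreover, $A=0$ and $B(0)\xi=(\langle\nabla\omega(0),\xi\rangle,0)$. So every vector on the right-hand side of (4) has a nonpositive first coordinate.

*Step 3: a tangent that (4) misses.* The set $\Gamma$ is the epigraph of the convex function $\mu(y_1)=\max_{s\in S}(\alpha(s)+\omega(s)y_1)$. We have $\mu(0)=0$ and $\mu'(0;1)=\max_{\bar S}\omega=0$. The choice $s=u_k$ gives $\mu(4t_k)\ge t_k^2$. Take $p_k\in\partial\mu(4t_k)$. Then $p_k\to0$ and $t_k^2\le\mu(4t_k)\le4t_kp_k$, so $0<4t_k/p_k\le16$.

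The points $\big((4t_k,\mu(4t_k)),(p_k,-1)\big)$ lie in $\operatorname{gph}\hat N_\Gamma$. Subtract $(\bar y,\bar y^*)$, divide by $p_k$, and pass to a convergent subsequence. This gives $(1,0)\in D\hat N_\Gamma(\bar y,\bar y^*)(v)$ for some $v=(v_1,0)$ with $v_1\ge0$. This $v$ lies in $\bar K$, so (4) fails. ∎

Where (4) fails, Theorem 1 still applies. The next example also shows that degree two in Corollary 2 cannot be raised to three.

**Example 2.** Let $S$ consist of two copies of $[0,1]$, carrying the constraints
$$3sy_1-s^3-2y_2\le0,\qquad2sy_2-s^2y_1-y_3\le0.$$
Let $\bar y=0$ and $\bar y^*=(0,0,-1)$. MFCQ holds with the direction $(0,1,3)$, and $\bar K=\mathbb R_+\times\{0\}\times\{0\}$. Every multiplier is concentrated at $s=0$ in the second copy, so the right-hand side of (4) equals $N_{\bar K}(v)$.

To compute $\mathfrak L$, view a weighted list as a pair of measures $\mu,\nu$ on the two copies. A point $(\beta,b,0)\in\mathcal J_t$ satisfies
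$$t^2\beta\le-\!\int\! s^3d\mu,\quad tb_1=3\!\int\! s\,d\mu-\!\int\! s^2d\nu,\quad tb_2=2\!\int\! s\,d\nu-2|\mu|,\quad tb_3=1-|\nu|.$$
Write $|\mu|=z\sqrt t$. For bounded $(\beta,b)$ and small $t$, Hölder's inequality gives
$$b_1\le3z^{2/3}|\beta|^{1/3}-\frac{(z+\frac12\sqrt t\,b_2)^2}{1-tb_3}.$$
Hence $z$ stays bounded. Since $3z^{2/3}|\beta|^{1/3}\le z^2+2|\beta|^{1/2}$, every limit point satisfies $b_1\le2|\beta|^{1/2}$.

Conversely, let $c\ge0$ and take $r>1$. For small $t$, the point masses $\mu=\sqrt{tc}\,\delta_{\sqrt{tc}}$ and $\nu=\delta_{\sqrt{tc}}$ give $(-c^2,(2c,0,0),0)\in\mathcal J_t$. By (7), the only member of $\mathfrak L$ is therefore $\{(\beta,b,0)\mid\beta\le0,\ b_1\le2|\beta|^{1/2}\}$. Theorem 1 yields
$$D\hat N_\Gamma(\bar y,\bar y^*)(v)=(2v_1,0,0)+N_{\bar K}(v).$$

The first constraint forces $y_2\ge y_1^{3/2}$ for $0\le y_1\le1$. So the second-order tangent set to $\Gamma$ in the critical direction $(1,0,0)$ is empty, and $\Gamma$ lacks the parabolic derivability on which [13] rests.

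Theorem 2 also reaches sets of this kind. Replace the second constraint by $y_1^2-y_3\le0$. The same second-order tangent set is empty, but now $\bar K=\mathbb R\times\mathbb R_+\times\{0\}$, the degenerate index lies outside $S^0$, and (4) holds. △

## 6. Applications

### 6.1. Isolated calmness

Let $F$ be continuously differentiable and let $\Sigma(x)$ be the solution set of (1). The map $\Sigma$ is *isolatedly calm* at $(\bar x,\bar y)\in\operatorname{gph}\Sigma$ if there is $c\ge0$ such that $\|y-\bar y\|\le c\|x-\bar x\|$ for all $(x,y)\in\operatorname{gph}\Sigma$ near $(\bar x,\bar y)$. The following result extends [6, Theorem 7] and uses the same argument.

**Theorem 4.** *Let $(\bar x,\bar y)\in\operatorname{gph}\Sigma$ and $\bar y^*=-F(\bar x,\bar y)$, and let MSCQ hold for (3) at $\bar y$. Then $\Sigma$ is isolatedly calm at $(\bar x,\bar y)$ if*
$$(v,-\nabla_yF(\bar x,\bar y)v)\notin\mathcal T(\mathcal L)\quad\text{for all }v\ne0\text{ and }\mathcal L\in\mathfrak L.$$
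*This condition is also necessary if $\nabla_xF(\bar x,\bar y)$ is surjective. If every index in $S^0$ is regular, the condition reads*
$$0\notin\nabla_yF(\bar x,\bar y)v+\mathcal P(v)+N_{\bar K}(v)\quad\text{for all }0\ne v\in\bar K.$$

*Proof.* By Levy [11], isolated calmness is equivalent to $D\Sigma(\bar x,\bar y)(0)=\{0\}$. The graph of $\Sigma$ is the preimage of $\operatorname{gph}\hat N_\Gamma$ under $(x,y)\mapsto(y,-F(x,y))$, and $\operatorname{gph}\hat N_\Gamma$ is locally closed by Lemma 1. Hence
$$D\Sigma(\bar x,\bar y)(0)\subset\{v\mid(v,-\nabla_yF(\bar x,\bar y)v)\in T_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*)\},$$
with equality when $\nabla_xF(\bar x,\bar y)$ is surjective [17, Theorem 6.31 and Exercise 6.7]. Now apply Theorems 1 and 2. ∎

### 6.2. Copositivity constraints

Let $M$ be a $C^2$ mapping into the symmetric $d\times d$ matrices, and let $\Gamma$ be the set of all $y$ for which $M(y)$ is copositive. This is (3) with $q(y,s)=-s^TM(y)s$ and $S$ the unit simplex. By Corollary 2, formula (4) and the explicit criterion of Theorem 4 are valid under MSCQ alone, whatever the structure of the zeros of $M(\bar y)$. The data of program (14) are
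$$A(s)_{ik}=-s^T\partial_i\partial_kM(\bar y)s,\qquad(B(s)\xi)_i=-2s^T\partial_iM(\bar y)\xi,\qquad H(s)=2M(\bar y),$$
$$C(s)=\Big\{\xi\ \Big|\ \sum_i\xi_i=0,\ \ s^TM(\bar y)\xi=0,\ \ \xi_i\ge0\text{ whenever }s_i=0\Big\}.$$

## 7. Conclusion

Under metric subregularity, the values, gradients and Hessians of the constraints at $\bar y$ determine the graphical derivative of the normal-cone mapping for every system of the form (3). In general this description involves a set limit, and Example 2 shows that the limit can contain curvature which formula (4) does not detect. At regular indices the limit has a closed form. For a polytope of indices and a $C^2$ slack, facewise quadratic growth is exactly the condition on the slack that guarantees this form. The regular coderivative was obtained here only by polarity, and constraint sets that move with the parameter were not considered.
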